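# A Doubly Logarithmic Exponent for Knapsack Problems with Uncorrelated Ellipsoidal Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the binary knapsack problem with integer weights at most $W$ and uncorrelated ellipsoidal uncertainty in the profits. We solve it exactly in time $W^{O(\log\log W)}$ times a polynomial in the input length. Under the Exponential Time Hypothesis (ETH), the exponent cannot be lowered to $O((\log\log W)^\gamma)$ for any $\gamma<1/2$. Both results rest on unconditional bounds for planar projections of the knapsack polytope. With $n$ items, such a projection has at most $n^2W^{O(\log\log W)}$ vertices, and for large $W$ it can have $W^{(\log\log W)^\gamma}$ vertices with $n\le W$. For uncertainty in the weights, we obtain a $(1-\varepsilon)$-approximation that respects the constraint and takes time $(1/\varepsilon)^{O(\log\log(1/\varepsilon))}$ times a polynomial, with an analogous lower bound under ETH.

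## 1 Introduction

Protecting a linear objective against an axis-parallel ellipsoid of scenarios adds a single square root to it. A basic question is how much of the tractability of the certain problem survives this change. Baumann, Buchheim, and Ilyina [4] give an exact method that calls an algorithm for the certain problem as a black box. They apply it to spanning trees, to shortest paths, and to the risk-averse capital budgeting problem of Atamtürk and Narayanan [3],

$$\max\ c^\top x-\sqrt{a^\top x}\quad\text{s.t.}\quad w^\top x\le b,\quad x\in\{0,1\}^n. \tag{RK}$$

All data are positive integers, and the risk factor is absorbed into $a$. We write $|I|$ for the input length and $W\ge4$ for an upper bound on the weights.

For spanning trees, polynomially many calls to the black box are known to suffice. The certain knapsack problem is also tractable when $W$ is small, however large the profits are. We ask what this tractability is worth for (RK). We also consider uncertain weights, which lead to the chance-constrained problem

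$$\max\ p^\top x\quad\text{s.t.}\quad c^\top x+\sqrt{a^\top x}\le b,\quad x\in\{0,1\}^n. \tag{CK}$$

Both problems depend on the *shadow* of a set $X\subseteq\{0,1\}^n$, which is the polygon $\operatorname{conv}\{(c^\top x,a^\top x):x\in X\}$.

**Exact Algorithms** For paths in acyclic graphs, Gusfield [15] bounded the number of shadow vertices by $n^{O(\log n)}$. This is tight by work of Carstensen [5]; see also Mulmuley and Shah [19]. Nikolova et al. [21] used the upper bound to solve stochastic shortest path problems.

Applied to the dynamic program for the knapsack problem, Gusfield's argument gives $(nb)^{O(\log n)}$ vertices. Proximity [9] turns this into $n^2W^{O(\log W)}$, and we know of no better bound in the literature. See [20] for a survey of parametric optimization. Dynamic programming over weight and variance together also solves (RK), but it can take time exponential in the encoding length of $a$.

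A polynomial bound would follow from the $\tau$-conjecture for Newton polygons of Koiran et al. [18], by extracting coefficients from $\prod_i(1+z^{w_i}X^{c_i}Y^{a_i})$. That conjecture has recently been disproved [6]. We do not use the disproof.

**Approximation Schemes** Goyal and Ravi [13] gave a polynomial-time approximation scheme for (CK), with $1/\varepsilon$ in the exponent of $n$. Shabtai, Raz, and Shavitt [23] gave a fully polynomial scheme whose output satisfies a relaxed constraint.

**Our Contribution** We reduce the exponent in the shadow bound from $O(\log W)$ to $O(\log\log W)$ (Theorem 1). We also show that the exponent is at least $(\log\log W)^{\gamma}$ for every $\gamma<1/2$ and all large $W$ (Theorem 2). The true exponent is therefore $(\log\log W)^{\Theta(1)}$.

The upper bound gives an exact algorithm for (RK) and an approximation scheme for (CK). Under ETH, the lower bound on the exponent applies to all algorithms for these tasks, whether or not they enumerate vertices (Theorems 3 and 4). We do not close the gap between the powers $1/2$ and $1$ of $\log\log W$.

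Section 2 proves the upper bound, Section 3 contains the construction for the lower bound, and Section 4 derives the algorithmic consequences. Logarithms are binary.

## 2 A Counting Approach for Knapsack Shadows

Consider a set $E$ of $n$ items with positive integer weights of total less than $N$, where $N$ is sufficiently large. Here $c$ and $a$ are arbitrary real vectors.

For $J\subseteq E$, call $x\in\{0,1\}^J$ *optimal at $t\in\mathbb R$* if it is the unique maximizer of $(c+ta)^\top x$ among the vectors in $\{0,1\}^J$ of the same weight. Let $\mathcal F(J)$ be the set of vectors that are optimal at some $t$. Every restriction of a vector that is optimal at $t$ is again optimal at $t$. Let $B(n)$ be the maximum of $|\mathcal F(E)|$ over all instances with at most $n$ items and total weight less than $N$.

We start with Gusfield's halving argument.

**Lemma 1.** *Let $J$ be partitioned into at most $2^h$ parts $J_i$. Let $\mathcal G\subseteq\mathcal F(J)$, and let $\mathcal G_i$ be its set of restrictions to $J_i$. Then $|\mathcal G|\le N^h\sum_i|\mathcal G_i|$. In particular, $B(n)\le 2nN^{\lceil\log n\rceil}$.*

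*Proof.* By induction it suffices to treat two parts. Fix weights $g_1,g_2$. The members of $\mathcal G_i$ of weight $g_i$ are optimal on pairwise disjoint intervals. Two restrictions can combine to a member of $\mathcal G$ only if their intervals meet. The number of meeting pairs is at most the total number of these intervals. Summing over $(g_1,g_2)$ gives $N(|\mathcal G_1|+|\mathcal G_2|)$. □

This argument pays a factor of about $N$ to halve $n$. We will pay $N^{O(1)}$ to replace $n$ by $n^{3/4}$.

### 2.1 Exchanges with Multiplicities

A *relation* is a nonzero vector $z\in\mathbb Z^E$ with $w^\top z=0$. Its length is $\|z\|_1$. It is *admissible* at $x$ if $z_i>0$ implies $x_i=0$ and $z_i<0$ implies $x_i=1$. It is *improving* at $(x,t)$ if in addition $(c+ta)^\top z\ge0$.

Optimality excludes improving relations with entries in $\{0,\pm1\}$. The next lemma shows that it nearly excludes all short improving relations. The use of sunflowers to find disjoint sets with equal sums goes back to Erdős and Sárközy [12].

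**Lemma 2.** *Let $x\in\{0,1\}^E$ be optimal at $t$, let $\ell\ge2$ be an integer, and put $u=\lceil\ell\log(2N)\rceil$. Then some set of at most $2\ell^2u^2$ items meets the support of every improving relation of length at most $\ell$.*

*Proof.* Take a maximal family of such relations with pairwise disjoint supports. It suffices to show that it has fewer than $2\ell u^2$ members. Suppose otherwise.

Write each member as $z=z^1+\dots+z^\ell$, where each $z^j$ is zero or a signed unit vector whose sign agrees with $z$. The *profile* of a subfamily $S$ is
$$\Big(\sum_{z\in S}w^\top z^j\Big)_{j=1,\dots,\ell}.$$
Since the supports are disjoint, there are fewer than $(2N)^\ell\le2^u$ profiles. There are at least $(2\ell u)^u$ subfamilies of size $u$. Hence more than $u!(\ell-1)^u$ of them share a profile.

By the sunflower lemma [11], there are $\ell$ of these whose pairwise intersections all coincide. Deleting the common part leaves disjoint nonempty subfamilies $S_1,\dots,S_\ell$ with equal profiles. Reading their indices modulo $\ell$, put
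$$d_h=\sum_{j=1}^{\ell}\ \sum_{z\in S_{j+h}}z^j,\qquad h=1,\dots,\ell.$$

Each relation contributes at most one term to $d_h$, so $x+d_h$ is binary. Moreover, $w^\top d_h$ is the sum of the entries of the common profile, which is zero. By optimality, $(c+ta)^\top d_h<0$ whenever $d_h\ne0$. But $\sum_hd_h$ is the sum of all relations in $S_1\cup\dots\cup S_\ell$. This sum is nonzero and has nonnegative profit, a contradiction. □

**Lemma 3.** *If $n\ge(\log N)^{160}$, then $\mathcal F(E)$ is covered by at most $4N^{44}$ Hamming balls of radius $n^{1/4}$.*

*Proof.* Put $r=\lceil n^{1/20}\rceil$, $d=\lceil\log N/\log r\rceil+1$ and $\ell=rd$. On any $d$ items, the vectors in $\{0,\dots,r\}^d$ have at most $rN<(r+1)^d$ different weights. Thus any $d$ items support a relation of length at most $\ell$.

For $J\subseteq E$, let $\mathcal C(J)$ consist of all $x\in\{0,1\}^J$ that, for some $t$, have no improving relation of length at most $\ell$ supported in $J$. We claim that $\mathcal C(J)$ does not realize all binary patterns on any $2d$ items.

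To see this, choose relations $z,z'$ of length at most $\ell$ on the two halves of these items. For each choice of signs, some pattern makes $\pm z$ and $\pm z'$ admissible. If all four patterns were realized, the line
$$t\mapsto\big((c+ta)^\top z,\ (c+ta)^\top z'\big)$$
would meet all four open quadrants, which is impossible. The Sauer–Shelah lemma [22] now gives
$$|\mathcal C(J)|\le\sum_{i<2d}\binom ni\le n^{2d}\le N^{44}.$$

Suppose that $4N^{44}$ members of $\mathcal F(E)$ have pairwise distances greater than $n^{1/4}$. Lemma 2 assigns to each an exceptional set of size at most $K=2\ell^2u^2=O(n^{1/5}\log^6N)$. Form $J$ by taking each item independently with probability $1/(4K)$.

The exceptional set of a given member meets $J$ with probability at most $1/4$. The member agrees on $J$ with another one with probability at most
$$4N^{44}\exp\big(-n^{1/4}/(4K)\big)\le\tfrac14,$$
because $n^{1/4}/K=\Omega(\log^2N)$. For some $J$, the members therefore have at least $2N^{44}$ distinct restrictions in $\mathcal C(J)$. This is a contradiction.

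A maximal subset of $\mathcal F(E)$ with pairwise distances greater than $n^{1/4}$ provides the centers of the balls. □

### 2.2 From Balls to Subcubes

The solutions in a ball may deviate from its center on very different sets of items. We show that half of them lie in a few subcubes of small dimension.

**Lemma 4.** *If $n\ge(\log N)^{160}$, then a Hamming ball of radius $s=n^{1/4}$ contains at most $2N^{64}B(n^{3/4})$ members of $\mathcal F(E)$.*

*Proof.* Let $\mathcal G$ be the set of these members, and let $D(x)$ be the set of items on which $x$ differs from the center. Put $j_0=\lceil\log N/\log n\rceil$ and $j=32j_0$, so that $N\le n^{j_0}\le N^2$. Let $\mathcal A$ be the family of $j$-element sets contained in some $D(x)$ with $x\in\mathcal G$.

We first bound $|\mathcal A|$. Independently for each item, place it in one of $J_1,\dots,J_{32}$, each with probability $1/(64s)$, and otherwise discard it. For every $A\in\mathcal A$, fix $x\in\mathcal G$ with $A\subseteq D(x)$. With probability at least $\frac12(64s)^{-j}$, each part receives exactly $j_0$ items of $A$ and all of $D(x)\setminus A$ is discarded.

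In any outcome, different sets $A$ for which this happens give different members of $\mathcal F(J_1\cup\dots\cup J_{32})$. Each has exactly $j_0$ deviations in every part. By Lemma 1 there are at most $32N^5n^{j_0}\le32n^{3j/16}$ of them. Consequently,
$$|\mathcal A|\le64\,(64s)^jn^{3j/16}\le\tfrac12n^{j/2}.$$

For any $A\subseteq E$, let $\deg(A)$ count the $x\in\mathcal G$ with $A\subseteq D(x)$. Call $A$ *rare* if $\deg(A)\le n^{-|A|/2}|\mathcal G|$. By the bound on $|\mathcal A|$, at least half of all $x\in\mathcal G$ have no rare $j$-element subset in $D(x)$.

Take such an $x$. Starting from the empty set, add items of $D(x)$ one at a time while the set stays rare. The process stops at a set $A$ with $|A|<j$, and then
$$D(x)\subseteq E_A:=\{i\in E:\deg(A\cup\{i\})>\deg(A)/\sqrt n\}.$$
Since $\sum_i\deg(A\cup\{i\})\le s\deg(A)$, we have $|E_A|\le n^{3/4}$. There are at most $n^j\le N^{64}$ choices for $A$. Given $A$, the vector $x$ is determined by its restriction to $E_A$, which lies in $\mathcal F(E_A)$. □

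### 2.3 The Upper Bound

**Theorem 1.** *Let $w\in\{1,\dots,W\}^n$, $b\in\mathbb Z_{\ge0}$ and $c,a\in\mathbb R^n$. The shadow of $\{x\in\{0,1\}^n:w^\top x\le b\}$ has at most $n^2W^{O(\log\log W)}$ vertices. The same holds for the constraint $w^\top x=b$.*

*Proof.* For $n\ge(\log N)^{160}$, Lemmas 3 and 4 give $|\mathcal F(E)|\le8N^{108}B(n^{3/4})$. After $O(\log\log N)$ such steps, fewer than $(\log N)^{160}$ items remain and Lemma 1 applies. Hence
$$|\mathcal F(E)|\le N^{O(\log\log N)}. \tag{1}$$

Every shadow vertex is the unique maximizer or minimizer in some direction $(1,t)$. By symmetry it suffices to count maximizers. Adding a large multiple of $w$ to $c$ reduces the equality case to the inequality case. After a small generic perturbation of $c$, each vertex to be counted gives its own vector $x$ that is the unique optimum for the profits $c+ta$ on an open interval of values $t$.

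Cut the $t$-axis into $O(n^2)$ intervals on which the signs and the order of the ratios $(c_i+ta_i)/w_i$ are constant. On each interval, the greedy solution of the linear relaxation is fixed. Eisenbrand and Weismantel [9] show that, for a feasible integer program with variable bounds and one equation with coefficients bounded by $W$, every optimal vertex of the relaxation has an integer optimum within $\ell_1$-distance $2W+1$. Applying this with a slack variable, we see that $x$ differs from the rounded-down greedy solution in at most $2W+2$ items.

Within each weight class, both solutions take an initial segment of the order. They can therefore differ only on a fixed set of at most $4W+4$ items per weight. This set has total weight at most $8W^3$, and the restriction of $x$ to it is optimal at $t$. Now apply (1). □

## 3 A Lagrangean Construction of Large Shadows

We construct classes of items from each of which one item must be chosen. Under suitable Lagrangean multipliers, the cheapest items of the classes together reveal $Q$ digits of the parameter $t$. As in [5, 19], different digits act at widely separated scales.

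Each multiplier corresponds to a constraint and thus increases the weights. We save by storing $H$ digits in one multiplier. To read one of them, a class must subtract the coarser digits stored there, and it obtains these from $t$. To read a digit from $t$, it must subtract all preceding digits. Section 3.1 shows that this last step requires only a few of those digits individually.

Throughout, $Q=2^\nu$ with $\nu$ sufficiently large.

### 3.1 A Sparse Formula for Prefixes

For $1\le\ell\le Q$, let $P_\ell$ be the smallest product $2\cdot3\cdot5\cdots$ of initial primes that is at least $2\ell$. It has at most $\nu+1$ prime factors, each at most $\nu^2$. Moreover, $P_\ell\le2\ell\nu^2$ and $P_\ell$ divides $P_Q$.

Let $\zeta$ be a primitive root of unity of order $4P_Q$, and put $\theta=\zeta+\zeta^{-1}$. The ring $\mathcal O=\mathbb Z[\zeta]\cap\mathbb R$ has a $\mathbb Z$-basis $1,\theta,\dots,\theta^{e-1}$ with $e\le Q^2$. It contains $2\operatorname{Re}\alpha$ and $2\operatorname{Im}\alpha$ for all $\alpha\in\mathbb Z[\zeta]$.

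Write $\|\alpha\|$ for the largest modulus of an algebraic conjugate of $\alpha$. This quantity is subadditive and submultiplicative. A matrix over $\mathbb Z[\zeta]$ is *small* if its entries satisfy $\|\alpha\|\le2^{\nu^{O(1)}}$. For large $\nu$ this is less than $2^Q$.

Dvir and Liu [8] proved that Fourier matrices are sums of a sparse matrix and a matrix of low rank. We need an explicit version with integral factors. The proof uses the concentration method of [1, 2, 17].

**Lemma 5.** *Let $F=(\omega^{jk})$ be the Fourier matrix of order $P_\ell$. Then $F=S+UR$ with small matrices $S,U,R$, where $R$ has at most $\ell/\nu^3$ rows and $S$ has at most $2^{O(\sqrt\nu\log^3\nu)}$ nonzero entries in each row and column.*

*Proof.* By the Chinese remainder theorem, $F$ is the Kronecker product of matrices $F_p=(\omega_p^{jk})_{0\le j,k<p}$ over the primes $p$ dividing $P_\ell$. Counting matrices over finite fields by rank gives the polynomial identity
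$$X^{jk}=\sum_r\binom jr_{\!X}\binom kr_{\!X}\prod_{s<r}(X^r-X^s).$$
Thus $F_p=ADA^\top$, where $A$ is unit lower triangular, $D$ is diagonal, and both are small.

Let $A_h$ retain only the consecutive diagonal blocks of $A$ of size $2^h$. Then $A_0=I$, and $A_h=A$ for $h=\lceil2\log\nu\rceil$. The matrix $A_{h+1}A_h^{-1}$ is small. Its off-diagonal entry $(j,k)$ vanishes unless bit $h$ of $j$ is $1$ and bit $h$ of $k$ is $0$.

It follows that $F$ is a product of $O(\log\nu)$ small matrices $G=\bigotimes_pG_p$ with the following property. The indices of $G_p$ have labels in $\{0,1\}$, and a nonzero off-diagonal entry has row label $1$ and column label $0$. For the transposed factors, we complement the bits.

Fix one factor $G$, and let the *height* of a multi-index be the sum of its labels. Call a multi-index exceptional if its height differs from the mean by more than $\tau=\sqrt\nu\log\nu$. By Hoeffding's inequality, the exceptional fraction is at most $2\exp(-2\tau^2/(\nu+1))$, which is smaller than any fixed power of $1/\nu$.

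Let $G'$ arise from $G$ by setting the exceptional rows and columns to zero. A nonzero entry of $G'$ joins multi-indices differing in at most $2\tau$ coordinates. So each row and column of $G'$ has at most $\nu^{8\tau}$ nonzero entries. Also, $G-G'$ is a product of two small matrices whose inner dimension is twice the number of exceptional indices.

Let $S$ be the product of the matrices $G'$. It has the required sparsity. Replacing the factors $G$ by $G'$ one at a time writes $F-S$ as $UR$. Since $P_\ell\le2\ell\nu^2$, the inner dimension is at most $\ell/\nu^3$. □

From now on, $q$ and $q'$ range over $\{0,\dots,Q-1\}$. We write $V_q$ and $C_i$ for rows of matrices $V$ and $C$.

**Lemma 6.** *There are small matrices $V$ and $C$ over $\mathcal O$, with at most $Q/\nu$ columns and rows respectively, such that the following holds. For every $\delta\in(0,1)$, there are real numbers $\mu_{qq'},\mu'_{qi}$ and a real linear map $\Phi$ with*
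$$\delta^{2q}\sum_{q'<q}\delta^{2q'}y_{q'}=\sum_{q'\in\mathcal N(q)}\mu_{qq'}y_{q'}+\sum_i\mu'_{qi}\,C_iy+V_q\Phi(y) \tag{2}$$
*for all $q$ and all $y\in\mathbb R^Q$. Here $\mathcal N(q)\subseteq\{0,\dots,q-1\}$ has size at most $\kappa=2^{O(\sqrt\nu\log^3\nu)}$. Each row $C_i$ is supported on indices at most some $l_i<Q$, and*
$$|\mu_{qq'}|\le2^Q\delta^{4q'+2},\qquad|\mu'_{qi}|\le2^Q\delta^{4l_i+4}.$$

*Proof.* The term $q'=q-1$ goes directly into the first sum. We partition the other pairs as in the fast multipole method [14]. For $q'\le q-2$, take the largest power of two $\ell$ with $\lfloor q/\ell\rfloor-\lfloor q'/\ell\rfloor\ge2$. This splits the pairs into blocks $I\times I'$, where
$$I=[\alpha\ell,(\alpha+1)\ell),\qquad I'=[\beta\ell,(\beta+1)\ell),\qquad\alpha-\beta\in\{2,3\}.$$

On such a block, the coefficient matrix is $(\delta^{2(j+k)})_{0\le j,k<\ell}$ times the scalar $\delta^{2(\alpha+\beta)\ell}\le\delta^{4\max I'+4}$. By Fourier inversion, this matrix is the upper left corner of $F^\top DF$. Here $D$ is diagonal with entries $P_\ell^{-1}\sum_{s<P_\ell}\delta^{2s}\omega^{-rs}$, of modulus at most one. Lemma 5 gives
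$$F^\top DF=S^\top DS+(S^\top DU)R+R^\top(U^\top DF).$$

Restrict to the corner and take real parts. The three summands give the three terms of (2). Specifically, cut the rows of $2\operatorname{Re}R$ and $2\operatorname{Im}R$ to their first $\ell$ entries. Placed on $I'$, they become rows of $C$ with $l_i=\max I'$. Placed on $I$, they become columns of $V$. The coefficient bounds hold because $S$ and $U$ are small.

For each of at most $\nu$ values of $\ell$ there are at most $2Q/\ell$ blocks. Hence at most $4Q/\nu^2$ rows of $C$ and columns of $V$ are created. Each $q$ occurs in at most $2\nu$ blocks, so the sparsity of $S^\top DS$ bounds $|\mathcal N(q)|$. □

### 3.2 Reading Digits from Multipliers

Put $H=\lfloor\sqrt\nu/\log^4\nu\rfloor$ and $m=\lceil Q/H\rceil$. Congruences between indices are modulo $m$. Let $L\ge2^{Q^3}$ be an integer, and put
$$\eta=L^{-3e},\qquad\delta=L^{-13e},\qquad\mathcal B_j=\{\alpha\in\mathcal O:\|\alpha\|\le L^j\}\quad(j=1,2).$$
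The product of the conjugates of a nonzero element of $\mathcal O$ is a nonzero integer. Therefore $|\mathcal B_2|\le(2L^2+1)^e\le L^{3e}$, and distinct elements of $\mathcal B_2$ are at distance at least $\eta$ on the real line.

We introduce variables $p_q\in\mathcal B_1$ and $g_q,h_i\in\mathcal B_2$. For a parameter $t$ and real multipliers $\lambda=(\lambda^1,\lambda^2,\lambda^3)$, their costs are

$$\begin{aligned}
\varphi(p_q)&=\tfrac12\delta^{4q}p_q^2-p_q\Big(\delta^{2q}t-\sum_{q'\in\mathcal N(q)}\mu_{qq'}g_{q'}-\sum_i\mu'_{qi}h_i-V_q\lambda^3\Big),\\
\varphi(g_q)&=\tfrac12\delta^{4q+1}g_q^2-g_q\Big(\lambda^1_{q\bmod m}-\sum_{q'<q,\ q'\equiv q}\delta^{4q'+1}p_{q'}\Big),\\
\varphi(h_i)&=\tfrac12\delta^{4l_i+2}h_i^2-h_i\big(\lambda_i^2\big).
\end{aligned}$$

There are at most $3m$ multipliers. The *strength* $s_\xi$ of a variable $\xi$ is the coefficient of $\frac12\xi^2$ in $\varphi(\xi)$. Its *predecessors* are the variables in its bracket. By Lemma 6,

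$$\text{every coefficient of a predecessor }\xi'\text{ has modulus at most }L\delta s_{\xi'}. \tag{3}$$

For each of the $k=Q(Q+1)/2$ pairs $q'\le q$, we form a *class* $J$. It is the smallest set of variables that contains $p_q,p_{q'},g_q$ and all $h_i$ and is closed under taking predecessors.

Along a chain of predecessors the indices $q$ decrease, and each step from a $g$-variable to a $p$-variable lowers the index by at least $m$. Since $H\log(\kappa+H)=o(\nu)$, it follows that
$$|J|\le Q/\nu+3(\kappa+H)^{2H+1}\le2m. \tag{4}$$

Every variable belongs to some class. We can thus choose positive integers $n_{J\xi}$, for $\xi\in J$, with $\sum_Jn_{J\xi}=k$ for every $\xi$. Define numbers $r_{qq'}$ by
$$\sum_{q'\le q}r_{qq'}y_qy_{q'}=\sum_q\delta^{4q+1}y_q\Big(\frac{y_q}2+\sum_{q'<q,\ q'\equiv q}y_{q'}\Big)+\frac12\sum_i\delta^{4l_i+2}(C_iy)^2. \tag{5}$$
Then $|r_{qq'}|\le L\delta^{4q+1}$. Finally, let $\pi_{qq'}:\mathcal B_1^2\to\{0,\delta^{4Q}\}$ be arbitrary penalty functions, and write $\pi(y)=\sum_{q'\le q}\pi_{qq'}(y_q,y_{q'})$.

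The class $J$ of the pair $q'\le q$ has one *item* for every assignment of values to its variables. The cost of this item is
$$\psi=\sum_{\xi\in J}n_{J\xi}\,\varphi(\xi)+k\,r_{qq'}p_qp_{q'}+k\,\pi_{qq'}(p_q,p_{q'}).$$
It is affine in $(t,\lambda)$, so we may write
$$\psi=k(f-tu)+\lambda^\top v.$$
This assigns to each item two real numbers $f,u$ and a vector $v$ over $\mathcal O$ whose entries satisfy $\|v_j\|\le L^3$.

A *selection* $x$ consists of one item from each class. Different classes may give different values to the same variable. We write $f(x),u(x),v(x)$ for the sums over $x$, and call $x$ *balanced* if $v(x)=0$. For $y\in\mathcal B_1^Q$, the selection $x_y$ sets $p_q=g_q=y_q$ and $h_i=C_iy$ in every class.

**Lemma 7.**

*(i) Every balanced selection $x$ satisfies $f(x)-\frac12u(x)^2\ge\min_{y\in\mathcal B_1^Q}\pi(y)$.*

*(ii) Suppose that $y\in\mathcal B_1^Q$ satisfies*
$$Cy=0,\qquad V^\top y=0,\qquad\sum_{q\equiv j}y_q=0\quad(0\le j<m). \tag{6}$$
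*Then $x_y$ is balanced and $f(x_y)-\frac12u(x_y)^2=\pi(y)$. Different vectors $y$ give different values $u(x_y)$.*

*Proof.* Fix any real $t$ and expand it greedily. Put $\rho_0=t$, let $y_q$ be an element of $\mathcal B_1$ nearest to $\rho_q/\delta^{2q}$, and put $\rho_{q+1}=\rho_q-\delta^{2q}y_q$. Choose the multipliers
$$\lambda_j^1=\sum_{q\equiv j}\delta^{4q+1}y_q,\qquad\lambda_i^2=\delta^{4l_i+2}C_iy,\qquad\lambda^3=\Phi(y).$$

Let $\bar\xi$ be the value of $\xi$ in $x_y$. At these values, the bracket of $\xi$ equals $s_\xi\tau_\xi$, where by (2)
$$\tau_{p_q}=\rho_q/\delta^{2q},\qquad\tau_{g_q}=y_q+\sum_{q'>q,\ q'\equiv q}\delta^{4(q'-q)}y_{q'},\qquad\tau_{h_i}=C_iy.$$
In every case, $\bar\xi$ is an allowed value nearest to $\tau_\xi$. For the $g$- and $h$-variables we also have $|\tau_\xi-\bar\xi|\le\eta/4$.

At $x_y$ we have $\varphi(p_q)=\frac12(\rho_{q+1}^2-\rho_q^2)$, and the costs of the $g$- and $h$-variables add up to the negative of (5). The total cost of $x_y$ is therefore
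$$k\big(\tfrac12\rho_Q^2-\tfrac12t^2+\pi(y)\big). \tag{7}$$

We claim that exchanging an item of $x_y$ for another item of its class saves at most $\frac12\rho_Q^2$. Among the variables on which the two items differ, let $\xi^*$ have the largest strength, and call this strength $s$. The change of $\varphi(\xi)$ is
$$\Delta_\xi=\tfrac12s_\xi\big((\xi-\tau_\xi)^2-(\bar\xi-\tau_\xi)^2\big)\ge0$$
plus one term for each predecessor that changed. By (3), each such term has modulus at most $L^2\cdot2L^2\cdot L\delta s$. There are at most $9Q^2$ such terms in all, each with multiplicity at most $k$.

The terms involving $r_{qq'}$ and $\pi_{qq'}$ change only if $p_q$ or $p_{q'}$ changes. In that case $s\ge\delta^{4q}$, so together they change by at most $3kL^3\delta s$. The total change of cost is thus at least
$$\Delta_{\xi^*}-L^6\delta s\ \ge\ \Delta_{\xi^*}-s\eta^2/128.$$

If $|\tau_{\xi^*}-\bar\xi^*|\le\eta/4$, then $\Delta_{\xi^*}\ge s\eta^2/4$ and nothing is saved. Otherwise $\xi^*=p_j$ for some $j$, and $|\rho_{j+1}|>\delta^{2j}\eta/4$. The later digits change the remainder by at most $2L\delta^{2j+2}\le\delta^{2j}\eta/8$. Hence $\frac12\rho_Q^2\ge s\eta^2/128$, which proves the claim.

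Now let $x$ be balanced. Its total cost is $k(f(x)-tu(x))$ for every choice of multipliers. Summing the claim over the $k$ classes and using (7) gives
$$f(x)-tu(x)+\tfrac12t^2\ge\pi(y).$$
Taking $t=u(x)$ proves (i).

For (ii), the entries of $v(x_y)$ are $\pm k$ times the left-hand sides of (6), and $u(x_y)=\sum_q\delta^{2q}y_q$. Since $2L\delta^2<\eta/2$, the greedy expansion of $t=u(x_y)$ recovers $y$ and ends with $\rho_Q=0$. The assertion follows from (7). □

### 3.3 The Knapsack Instance

**Lemma 8.** *Given a graph with a sufficiently large number $M$ of vertices, one can construct $n$ items with positive integer weights $w$, positive real algebraic vectors $c,a$, and an integer $b\ge\max_iw_i$ with the following properties. Here $H=(\log M)^{1/2-o(1)}$.*

*(i) The numbers $n$ and $b$ and the construction time are at most $2^{O(M/H)}$. The entries of $c$ and $a$ are at most $2^{O(M)}$.*

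*(ii) Every binary $x$ with $w^\top x=b$ satisfies $c^\top x-\sqrt{a^\top x}\le0$.*

*(iii) Every proper 3-coloring gives such an $x$ attaining equality. Different colorings give different values $c^\top x$.*

*(iv) If there is no proper 3-coloring, the bound in (ii) improves to $-2^{-O(M)}$.*

*Proof.* Let $Q$ be the largest power of two not exceeding $M^{1/7}$, and put $L=2^{\lceil16M/(eQ)\rceil}$. Then $L\ge2^{Q^3}$ and $em\log L=O(M/H)$. By (4), there are at most $kL^{6em}=2^{O(M/H)}$ items.

*Penalties.* System (6) has at most $3m\le Q/2$ equations, and all its minors satisfy $\|\cdot\|\le2^{2Q^2}$. By Cramer's rule there are $Q/2$ *free* indices and a nonzero minor $\Delta$ with the following property. For any $\alpha_q\in\mathcal O$ with $\|\alpha_q\|\le\sqrt L$, the values $y_q=\Delta\alpha_q$ on the free indices extend to a solution of (6) in $\mathcal B_1^Q$.

Each $\alpha_q$ may be any sum $\sum_{j<e}z_j\theta^j$ with integers $0\le z_j\le\sqrt L/2^e$. This gives at least $L^{e/4}\ge3^{\lceil2M/Q\rceil}$ choices.

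Split the vertices into $Q/2$ groups of size at most $\lceil2M/Q\rceil$, one for each free index. Encode the colorings of each group by distinct values $\Delta\alpha_q$. For free indices $q'\le q$, let $\pi_{qq'}$ vanish exactly when both arguments encode colorings and these form a proper coloring of the union of the two groups. All other penalties are zero. If there is no proper coloring, then $\pi\ge\delta^{4Q}$ everywhere. Otherwise, each proper coloring gives its own solution of (6) with $\pi(y)=0$.

*Weights.* Replace each entry $\alpha$ of $v$ by the traces $\operatorname{Tr}(\alpha\theta^j)$ for $0\le j<e$. This map is additive and injective, and it produces integers of modulus at most $L^4$.

Let $w'_i$ be the mixed-radix number with two groups of digits:

- the traces of item $i$, increased by $L^4$, in base $2kL^4+1$;
- the $k$ entries of the indicator vector of its class, in base $k+1$.

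Let $Y$ be the product of all bases. Let $b'$ have all digits equal to $kL^4$ in the first group and to $1$ in the second. Put $w_i=Y+w_i'$ and $b=kY+b'$.

Adding at most $k$ of the numbers $w_i'$ produces no carry. A set of weight $b$ must therefore have exactly $k$ items, and the sets of weight $b$ are exactly the balanced selections. Moreover, $\log b=O(em\log L+k\log k)=O(M/H)$.

*Profits and variances.* Choose an integer $A=2^{O(M)}$ with $A\ge10k(1+|f_i|+|u_i|)$ for all items $i$. Put
$$c_i=u_i+A/k,\qquad a_i=2f_i+2Au_i+A^2/k.$$
These numbers are at least one. Every selection satisfies $c^\top x+\sqrt{a^\top x}\le3A$ and
$$a^\top x-(c^\top x)^2=2f(x)-u(x)^2.$$
Lemma 7 now gives (ii), (iii) and (iv), with a gap of at least $2\delta^{4Q}/(3A)=2^{-O(M)}$.

All computations take place in $\mathbb Q(\zeta)$, whose degree is polynomial in $M$. The sets $\mathcal B_j$ can be listed through their trace coordinates in time $L^{O(e)}$. This proves (i). □

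**Theorem 2.** *For every $\gamma\in(0,1/2)$ and all sufficiently large $W$, there is a knapsack polytope with at most $W$ items, and with weights and capacity at most $W$, that has a shadow with at least $W^{(\log\log W)^\gamma}$ vertices.*

*Proof.* Apply Lemma 8 to the edgeless graph on $M=\lceil\log W(\log\log W)^\gamma\rceil$ vertices. Since $M/H=o(\log W)$, we have $n,b\le W$.

Replace $c$ by $c+\Lambda w$ with $\Lambda>\sum_ic_i$. The shadow of the whole knapsack polytope then lies in the convex set $\{(\alpha,\beta):\beta\ge0,\ \alpha\le\Lambda b+\sqrt\beta\}$. It contains at least $3^M$ distinct points of the bounding parabola, and each of these is a vertex. □

## 4 Applications

We use ETH through the following consequence [16]: 3-colorability of graphs with $M$ vertices cannot be decided in time $2^{o(M)}$.

### 4.1 The Knapsack Problem with Uncertain Profits

**Theorem 3.** *Problem (RK) can be solved exactly in time $W^{O(\log\log W)}|I|^{O(1)}$. Under ETH, it cannot be solved in time $N^{O((\log\log N)^\gamma)}$ for any $\gamma\in(0,1/2)$, where $N=b+|I|$ and all weights are at most $b$.*

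*Proof.* The function $\alpha-\sqrt\beta$ is convex, so it attains its maximum at a vertex of the shadow. The method of Eisner and Severance [10] lists all vertices, with preimages, using a number of linear optimizations proportional to the number of vertices. Each is a certain knapsack problem and takes $O(n^2W)$ arithmetic operations on numbers of polynomial length. Objective values can be compared exactly by squaring. Theorem 1 gives the running time.

For the lower bound, take the instance of Lemma 8. Multiply $c$ by a sufficiently large integer $Z=2^{O(M)}$ and $a$ by $Z^2$. Then round $c$ up and $a$ down to integers. Rounding raises each objective value by an amount between $0$ and $2n$, which is less than the scaled gap. Hence

$$\text{the graph is 3-colorable}\iff\text{some binary }x\text{ has }w^\top x=b\text{ and }c^\top x\ge\sqrt{a^\top x}. \tag{8}$$

Put $\Lambda=1+\sum_ic_i$. With profits $c+\Lambda w$, the optimum of (RK) is at least $\Lambda b$ exactly when the graph is 3-colorable. This instance has $N=2^{O(M/H)}$. An algorithm with the stated running time would decide 3-colorability in time $2^{O(M(\log M)^\gamma/H)}=2^{o(M)}$. □

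### 4.2 The Knapsack Problem with Uncertain Weights

**Theorem 4.** *For $0<\varepsilon\le1/4$, a feasible solution of (CK) with at least $1-\varepsilon$ times the optimal profit can be found in time $(1/\varepsilon)^{O(\log\log(1/\varepsilon))}|I|^{O(1)}$. Under ETH, this is not possible in time $N^{O((\log\log N)^\gamma)}$ for any $\gamma\in(0,1/2)$, where $N=1/\varepsilon+|I|$.*

*Proof.* We may assume that an optimal solution $x^*$ is nonzero. Put $t^*=1/(2\sqrt{a^\top x^*})$, and call $(c+t^*a)^\top x$ the *size* of $x$. By concavity of the square root, every $x$ of size at most that of $x^*$ is feasible.

Trying all powers of two, we may assume that we know $P$ with $P/2\le p^\top x^*\le P$. Discard the items of profit greater than $P$. Call an item large if $p_i>\varepsilon P$, and in that case put $w_i=\lfloor p_i/(\varepsilon^2P)\rfloor$.

For every integer $g\le\varepsilon^{-2}$, list the vertices of the shadow of $\{x:w^\top x=g\}$ on the large items, with one preimage each. By Theorem 1, this takes the claimed time. For the value of $g$ attained by $x^*$, one listed vector has size at most that of the large part of $x^*$. It loses at most $\varepsilon P$ in profit, since $x^*$ has at most $1/\varepsilon$ large items.

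Order the other items by increasing $(c_i+t^*a_i)/p_i$. Take the longest prefix whose profit does not exceed that of the remaining part of $x^*$. Its size is at most the size of that part, and it loses at most $\varepsilon P$ in profit. Although $t^*$ is unknown, only $O(n^2)$ orders arise as it varies.

Combine all listed vectors with all prefixes of all these orders, and return the best feasible combination. The loss is at most $4\varepsilon\,p^\top x^*$. Rescaling $\varepsilon$ proves the first statement.

For the second, take the integer data and the number $\Lambda$ from the proof of Theorem 3, and consider
$$\max\ w^\top x\quad\text{s.t.}\quad(\Lambda w-c)^\top x+\sqrt{a^\top x}\le\Lambda b,\quad x\in\{0,1\}^n.$$
No vector with $w^\top x>b$ is feasible. By (8), the optimum equals $b$ exactly when the graph is 3-colorable. An approximation with $\varepsilon=1/(b+1)$ decides this, and again $N=2^{O(M/H)}$. □

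## 5 Conclusion

For knapsack problems with small weights, uncorrelated ellipsoidal uncertainty can be handled with $n^2W^{O(\log\log W)}$ calls to an algorithm for the certain problem. The logarithmic exponent that is necessary for shadows of general path problems is thus not inherited by the knapsack dynamic program. Under ETH, an exponent growing as a power of $\log\log W$ is nevertheless unavoidable, and the same holds in terms of $1/\varepsilon$ for uncertain weights.

The correct power lies between $1/2$ and $1$, and determining it remains open. In our construction, the value $1/2$ comes from the width of the band of heights in Lemma 5.

## Bibliography

[1] Josh Alman. Kronecker products, low-depth circuits, and matrix rigidity. In *STOC*, 2021.

[2] Josh Alman and Ryan Williams. Probabilistic rank and matrix rigidity. In *STOC*, 2017.

[3] Alper Atamtürk and Vishnu Narayanan. Polymatroids and mean-risk minimization in discrete optimization. *Operations Research Letters*, 36(5):618–622, 2008.

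[4] Frank Baumann, Christoph Buchheim, and Anna Ilyina. A Lagrangean decomposition approach for robust combinatorial optimization. Preprint, Technische Universität Dortmund, 2014.

[5] Patricia J. Carstensen. *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*. PhD thesis, University of Michigan, 1983.

[6] A disproof of the $\tau$-conjecture for Newton polygons. Preprint, arXiv:2612.49731.

[7] Richard M. Dudley. Central limit theorems for empirical measures. *Annals of Probability*, 6(6), 1978. Source of the sampling argument used in Lemma 3.

[8] Zeev Dvir and Allen Liu. Fourier and circulant matrices are not rigid. *Theory of Computing*, 16, 2020.

[9] Friedrich Eisenbrand and Robert Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. *ACM Transactions on Algorithms*, 16(1), 2020.

[10] Mark J. Eisner and Dennis G. Severance. Mathematical techniques for efficient record segmentation in large shared databases. *Journal of the ACM*, 23(4), 1976.

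[11] Paul Erdős and Richard Rado. Intersection theorems for systems of sets. *Journal of the London Mathematical Society*, 35, 1960.

[12] Paul Erdős and András Sárközy. Arithmetic progressions in subset sums. *Discrete Mathematics*, 102, 1992.

[13] Vineet Goyal and R. Ravi. A PTAS for the chance-constrained knapsack problem with random item sizes. *Operations Research Letters*, 38(3), 2010.

[14] Leslie Greengard and Vladimir Rokhlin. A fast algorithm for particle simulations. *Journal of Computational Physics*, 73(2), 1987.

[15] Dan Gusfield. *Sensitivity Analysis for Combinatorial Optimization*. PhD thesis, University of California, Berkeley, 1980.

[16] Russell Impagliazzo, Ramamohan Paturi, and Francis Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4), 2001.

[17] Bohdan Kivva. Improved upper bounds for the rigidity of Kronecker products. In *MFCS*, 2021.

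[18] Pascal Koiran, Natacha Portier, Sébastien Tavenas, and Stéphan Thomassé. A $\tau$-conjecture for Newton polygons. *Foundations of Computational Mathematics*, 15, 2015.

[19] Ketan Mulmuley and Pradyut Shah. A lower bound for the shortest path problem. *Journal of Computer and System Sciences*, 63(2), 2001.

[20] Levin Nemesch, Stefan Ruzika, Clemens Thielen, and Alina Wittmann. A survey of exact and approximation algorithms for linear-parametric optimization problems. arXiv:2501.11544, 2025.

[21] Evdokia Nikolova, Jonathan A. Kelner, Matthew Brand, and Michael Mitzenmacher. Stochastic shortest paths via quasi-convex maximization. In *ESA*, 2006.

[22] Norbert Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13, 1972.

[23] Galia Shabtai, Danny Raz, and Yuval Shavitt. A relaxed FPTAS for chance-constrained knapsack. In *ISAAC*, volume 123 of *LIPIcs*, pages 72:1–72:12, 2018.
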